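# One Order for Every Budget in Robust Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust bin packing with budgeted uncertainty, a bin must not overflow when up to Γ items deviate from their nominal sizes (the $U^\Gamma$ model), or when the deviations total at most Ω (the $U^\Omega$ model). We ask whether the items can be ordered before the budget is chosen, so that next-fit is near-optimal whatever the choice. Assuming that each item fits in a bin at its peak size, we compute in polynomial time one order on which next-fit is an 18-approximation for every integer $\Gamma\ge1$ and a 16-approximation for every $\Omega\in[0,1]$. The previous guarantee for an order independent of Γ was $2\Gamma$. No such order can be obtained by sorting on a fixed key. For every key computed from an item's two sizes and Γ, next-fit, first-fit and best-fit all have asymptotic ratio at least Γ, and one key attains $\Gamma+1$.

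**Key words.** Bin packing, robust optimization, approximation algorithms, next-fit, universal solutions, Ramsey theory

## 1. Introduction

The subject of this paper is the order in which uncertain items should be presented to a simple packing algorithm. We say that an algorithm has asymptotic ratio ρ if it always uses at most $\rho\,\mathsf{OPT}+c$ bins for some constant $c$, and absolute ratio ρ if one can take $c=0$.

In classical bin packing a good order is easy to find. Next-fit has ratio 2 on any list. After sorting by size, first-fit has asymptotic ratio $11/9$ [10] and absolute ratio $3/2$ [13].

With uncertain sizes the order matters much more. Item $i\in[n]$ now has a nominal size $\bar a_i\ge0$, a deviation $\hat a_i\ge0$ and a peak size $p_i=\bar a_i+\hat a_i$. Throughout, the data are rational and $p_i\le1$. A bin is feasible if its load is at most 1 in every scenario of an uncertainty set.

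- In $U^\Gamma$, for an integer $\Gamma\ge1$, at most Γ items take their peak size and the others take their nominal size.
- In $U^\Omega$, for $\Omega\in[0,1]$, each size lies in $[\bar a_i,p_i]$ and the total excess over the nominal sizes is at most Ω.

The problems of minimizing the number of bins are called ΓRBP and ΩRBP.

Bougeret, Dósa, Goldberg and Poss [4] showed that next-fit can be arbitrarily bad on an unsorted list. For their variant of next-fit, sorting by $\hat a_i/\bar a_i$ gives ratio 2 for ΩRBP, and sorting by $\hat a_i$ gives ratio $2\Gamma$ for ΓRBP. Both orders have ratio at least $2\Gamma/3$ for ΓRBP. This led them to a different method, a dynamic program with ratio 4.5.

The two orders have an advantage that the dynamic program loses: they do not depend on the budget. The budget expresses an attitude to risk, and it may be set late or revised. A hospital, for instance, may want to publish one waiting list and decide afterwards how cautiously to cut it into shifts. This suggests the following problem.

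> **Universal ordering for robust bin packing**
>
> **Input:** The vectors $\bar a$ and $\hat a$, but no budget.
>
> **Output:** An order of the items.
>
> **Minimize:** The largest ratio, over all sets $U^\Gamma$ and $U^\Omega$, between the number of bins used by next-fit on this order and the optimum for that set.

One would first look for a better sorting key. A *sorting rule* is a linear order on the possible pairs $(\bar a_i,\hat a_i)$. It may depend on Γ, but not on the items present. A packing rule is *greedy* if it packs a list item by item, never moves an item, and opens a new bin only when the current item does not fit in the most recently opened one. Next-fit, first-fit, best-fit and worst-fit are all greedy. Our two main theorems show that sorting fails even when Γ is known, whereas an order adapted to the instance works for all budgets at once.

**Theorem 1.1.** *Fix an integer $\Gamma\ge1$. Any sorting rule followed by any greedy packing rule has asymptotic ratio at least Γ for* ΓRBP. *Some sorting rule followed by next-fit has absolute ratio at most $\Gamma+1$.*

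**Theorem 1.2.** *Given $n$ items with peak sizes at most 1, one can compute with $O(n^4\log n)$ arithmetic operations a single order on which next-fit has absolute ratio at most 18 for every integer $\Gamma\ge1$, and at most 16 for every $\Omega\in[0,1]$. If only the sets $U^\Gamma$ are to be served, 18 can be replaced by 14.*

The construction also gives 16-approximate packings for all Γ in which raising Γ only splits bins (Corollary 5.3). When $0<p_i\le R\bar a_i$ for all items, a sorting rule that ignores the budget uses at most $(2+\varepsilon)\mathsf{OPT}+O(1+\varepsilon^{-2}\log^2R)$ bins for every budget (Theorem 4.2).

### 1.1. Literature review

The set $U^\Gamma$ is due to Bertsimas and Sim [2]. Exact methods for robust bin packing and its extensible variant appear in [14, 8]. The closest work is [4]. Theorem 1.1 extends its lower bound from two orders and one packing rule to all sorting rules and all greedy rules, and replaces its upper bound $2\Gamma$ by $\Gamma+1$. For a single known budget, the ratios 4.5 and 2 of [4] are smaller than those of Theorem 1.2. The gain here is that one order serves every budget, a question that to our knowledge has not been considered.

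Section 3 uses two existing ideas. Setting aside $\Gamma-1$ items of each optimal bin as "trash" comes from [4]. The remaining items form an instance of bin packing with fragile objects, and we sweep through them as in the 2-approximation of Bansal, Liu and Sankar [1]. We select and measure the trash by peak size, which keeps it cheap under every other budget.

Orders that are good for all values of an unknown parameter have been studied for routing [9] and for knapsacks of unknown capacity [7]. Chassein and Goerigk [5] study uncertainty sets of unknown size for problems with uncertain costs. Combining solutions of geometrically increasing cost is standard in hierarchical approximation [6, 11]. The work in Section 5 is to make such solutions compatible with one order.

The algorithms in Theorem 1.1 are fixed-priority algorithms in the sense of [3]. Using Ramsey theory to make an arbitrary algorithm behave regularly goes back at least to Yao [15]. We use a theorem of Leeb, as proved in [12].

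### 1.2. Notation and the next-fit algorithm

For a vector $v$ and a set $b$, let $v(b)=\sum_{i\in b}v_i$. The worst-case loads of a bin are
$$f_\Gamma(b)=\bar a(b)+\max_{S\subseteq b,\ |S|\le\Gamma}\hat a(S),\qquad f_\Omega(b)=\bar a(b)+\min\{\hat a(b),\Omega\}.$$
The letter $U$ stands for either kind of uncertainty set, and $\mathsf{OPT}_U$ for the corresponding optimum. Items are numbered so that $\hat a_1\ge\dots\ge\hat a_n$. Put
$$c_\Gamma(i)=1-\Gamma\hat a_i,\qquad c_\Omega(i)=1-\Omega .$$
In both models $c_U(i)$ is nondecreasing in $i$. The definitions give the following.

**Observation 1.** *A nonempty bin $b$ is feasible for $U$ if $p(b)\le1$ or $\bar a(b)\le c_U(\min b)$. For $U^\Omega$ the converse also holds.*

Next-fit scans an order π and opens a new bin whenever the next item does not fit in the current one. Let $\mathsf{NF}_U(\pi)$ be its number of bins. A *run* is a set of items that are consecutive in π.

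**Observation 2.** *(a) $\mathsf{NF}_U(\pi)$ is the least number of feasible runs into which π can be cut.*

*(b) Suppose the items of a run $X$ have weights $s_i\in[0,1]$ such that every subset of $X$ of weight at most 1 is feasible. Then $X$ can be cut into at most $2s(X)+1$ feasible runs.*

*Proof.* Subsets of feasible bins are feasible. By induction, the first $j$ bins of next-fit therefore cover at least as long a prefix as any $j$ feasible runs, which gives (a). For (b), apply classical next-fit to the weights. Any two successive runs then weigh more than 1 together. ∎

The variant of next-fit in [4] also cuts the list into runs, so by (a) it never uses fewer bins than ours.

### 1.3. Structure of the paper

Sections 2 and 3 prove the lower and upper bounds of Theorem 1.1. Section 4 treats bounded relative deviations. Section 5 uses one lemma from each of Sections 3 and 4 to prove Theorem 1.2.

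## 2. A lower bound for all sorting rules

Leeb's theorem says that any linear order on $k$-subsets becomes lexicographic on a suitable part of the ground set, up to permuting and reversing coordinates. We need only the following consequence.

**Theorem 2.1** (Leeb; see [12, Theorem 1.2 and Lemma 3.8]). *For every $s$ there is an $N$ with the following property. For every linear order $\prec$ on the increasing triples from $[N]$, there are a set $X\subseteq[N]$ of size $s$, a coordinate $r\in\{1,2,3\}$ and a sign $\sigma\in\{-1,1\}$ such that increasing triples $x,y$ from $X$ satisfy $x\prec y$ whenever $\sigma x_r<\sigma y_r$.*

We encode items by triples. Whichever coordinate governs the order, we build blocks that stay consecutive after sorting and fill a bin almost exactly.

**Lemma 2.2.** *For every Γ, every sorting rule and every integer $M\ge1$, there is an instance with $\mathsf{OPT}_\Gamma\le\lceil M/\Gamma\rceil+1$ on whose sorted list every greedy rule uses $M$ bins.*

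*Proof.* Take $N$ from Theorem 2.1 with $s=2M+2$. Let $L=2M\Gamma$ and $\delta_x=L^{-3^x}$ for $x\in[N]$. For $x<y$, the ratio $\delta_x/\delta_y$ is an integer and
$$\delta_y\le\delta_x^3\le\delta_x/L^2. \tag{2.1}$$
For $u<v<w$, let $\langle u,v,w\rangle$ be the item with
$$\bar a=\delta_v-\Gamma\delta_w,\qquad \hat a=(1-\delta_u)/\Gamma .$$
By (2.1), its nominal size lies in $[\delta_v/2,\delta_v]$ and its peak size is at most $1/\Gamma$. Distinct triples give distinct items, so the sorting rule induces a linear order on triples. Let $X$ and $r$ be given by Theorem 2.1.

We construct an instance made of blocks $B_1,\dots,B_M$, each a run of the sorted list, such that
$$0\le 1-f_\Gamma(B_j)<\min_i\bar a_i\qquad\text{for all }j. \tag{2.2}$$
Adding item $i$ to a bin raises its load by at least $\bar a_i$, so a bin holding a complete block accepts nothing more. By induction along the list, a greedy rule must open a bin for the first item of each block and put the rest of the block there. It therefore uses $M$ bins.

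*Case $r=1$.* Write the elements of $X$ as $u_1<v_1<\dots<u_M<v_M<y<z$. Block $B_j$ consists of one item $\langle u_j,v_j,y\rangle$ and Γ copies of $\langle v_j,y,z\rangle$. Its first coordinates are $u_j$ and $v_j$, so it is a run. The Γ copies have the largest deviations in the block, and hence
$$f_\Gamma(B_j)=(\delta_{v_j}-\Gamma\delta_y)+\Gamma(\delta_y-\Gamma\delta_z)+(1-\delta_{v_j})=1-\Gamma^2\delta_z .$$
Every nominal size is at least $\delta_y/2>\Gamma^2\delta_z$, so (2.2) holds.

The $M\Gamma$ items of the second kind have total nominal size at most $M\Gamma\delta_y\le\delta_{v_M}$. Any Γ of them deviate by at most $1-\delta_{v_M}$ in total, so they all fit in one bin. The other $M$ items can be packed Γ to a bin.

*Case $r\in\{2,3\}$.* Write the elements of $X$ as $t<u<v_1<\dots<v_M<w_1<\dots<w_M$. Let $n_j=\delta_u/\delta_{v_j}$, an integer larger than Γ. Block $B_j$ consists of Γ copies of $\langle u,v_j,w_j\rangle$ and $n_j-\Gamma$ copies of $\langle t,v_j,w_j\rangle$. Coordinate $r$ is constant on each block and differs between blocks, so the blocks are runs. We have
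$$f_\Gamma(B_j)=n_j(\delta_{v_j}-\Gamma\delta_{w_j})+(1-\delta_u)=1-\Gamma n_j\delta_{w_j}.$$
Since $n_j\le1/\delta_{v_M}$ and $\delta_{w_j}\le\delta_{v_M}^3$, the unused space is at most $\Gamma\delta_{v_M}^2<\delta_{v_M}/2$. This gives (2.2).

The items with first coordinate $u$ have total nominal size at most $M\Gamma\delta_{v_1}\le\delta_u$. Those with first coordinate $t$ have total nominal size at most $M\delta_u\le\delta_t$. By Observation 1 each family fits in one bin, so $\mathsf{OPT}_\Gamma\le2$. ∎

Letting $M\to\infty$ proves the first statement of Theorem 1.1.

## 3. A nearly optimal sorting rule for ΓRBP

We first show that, after a cheap set of items is removed, the order by deviation can be cut into few bins.

**Definition 3.1.** *A Γ-skeleton is a partition of the items into a trash $T$ and nonempty groups $G_1,\dots,G_h$, with $h\ge0$, such that $\max G_j<\min G_{j+1}$ for $j<h$ and $\bar a(G_j)\le c_\Gamma(\min G_j)$ for all $j$.*

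Each group is feasible for $U^\Gamma$, and a Γ-skeleton is a $\Gamma'$-skeleton for every $\Gamma'\le\Gamma$. Call item $i$ *large* if $p_i>1/\Gamma$, and *small* otherwise.

**Lemma 3.2.** *Let $m=\mathsf{OPT}_\Gamma$. There is a Γ-skeleton such that*

1. *$h\le m$ and $p(T)\le m$;*
2. *$|T|\le\Gamma m-1$ and $T$ contains all large items;*
3. *a small item of $T$ lies between any two successive groups.*

*Proof.* Let $b_1,\dots,b_m$ be an optimal packing. Let $H_l$ consist of the $\Gamma-1$ items of $b_l$ with the largest peak sizes, or of all of $b_l$ if it has fewer items. Then $p(H_l)\le1$. A feasible bin contains at most $\Gamma-1$ large items, so all items of $W_l=b_l\setminus H_l$ are small.

Number the bins so that the nonempty sets $W_l$ are $W_1,\dots,W_r$ and their first items $q_l=\min W_l$ increase with $l$. For $l\le r$, the scenario in which $H_l\cup\{q_l\}$ deviates gives
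$$p(H_l)+\bar a(W_l)+\hat a_{q_l}\le1. \tag{3.1}$$
Each of the $\Gamma-1$ items of $H_l$ has peak size at least $p_{q_l}\ge\hat a_{q_l}$. Hence
$$\bar a(W_l)\le c_\Gamma(q_l). \tag{3.2}$$

Scan $W=\bigcup_l W_l$ by increasing index. Start $G_j$ with the next item, and extend it as long as $\bar a(G_j)\le c_\Gamma(\min G_j)$. The first item always fits, by (3.2) and the monotonicity of $c_\Gamma$. If some item does not fit, call it the *separator* $e_j$, and start the next group after it. Let $T$ consist of the sets $H_l$ and the separators.

We show by induction that if $G_j$ exists, then $j\le r$ and $\min G_j\ge q_j$, and that if $e_j$ exists, then $j<r$ and $e_j\ge q_{j+1}$. First, $\min G_1=q_1$. Suppose that the statement on groups holds up to $j$ and that $e_j$ exists. The items of $W$ with index at most $e_j$ have total nominal size strictly greater than
$$\sum_{l\le j}c_\Gamma(\min G_l)\ \ge\ \sum_{l\le j}c_\Gamma(q_l)\ \ge\ \bar a(W_1\cup\dots\cup W_j).$$
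One of them therefore belongs to some $W_l$ with $l>j$. Thus $j<r$ and $q_{j+1}\le e_j$. If $G_{j+1}$ exists, it starts after $e_j$, which completes the induction.

There are consequently at most $m$ groups and at most $m-1$ separators. Properties 2 and 3 follow. Finally, $\hat a_{e_j}\le\hat a_{q_{j+1}}$ and the separators lie in $W$, so (3.1) gives
$$p(T)\le\sum_{l\le m}p(H_l)+\bar a(W)+\sum_{l\le r}\hat a_{q_l}\le m. \qquad ∎$$

The next theorem completes the proof of Theorem 1.1.

**Theorem 3.3.** *Let π list the large items first, and then the small items by nonincreasing deviation. Then $\mathsf{NF}_\Gamma(\pi)\le(\Gamma+1)\mathsf{OPT}_\Gamma$.*

*Proof.* Break ties in the numbering so that the small items appear in index order, and take the skeleton of Lemma 3.2. Give each large item its own bin. Cut the list of small items just before each item of $T$. In total this creates at most $|T|+1\le\Gamma m$ pieces.

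By property 3, a piece consists of at most one trash item $t$, followed by a subset $Y$ of a single group $G$. It can be infeasible only if both $t$ and $Y$ are present. In that case $t$ is small and has the largest deviation in the piece. With $\theta=\hat a_{\min G}$, we get
$$f_\Gamma(\{t\}\cup Y)\le\frac1\Gamma+\bar a(Y)+(\Gamma-1)\theta .$$
An infeasible piece thus has $\bar a(Y)>(1-1/\Gamma)(1-\Gamma\theta)$, while $\bar a(G)\le1-\Gamma\theta$.

For $\Gamma\ge2$, each group therefore meets at most one infeasible piece. The same holds for $\Gamma=1$, because $T$ then consists only of separators and each group lies in one piece. Splitting each infeasible piece into $\{t\}$ and $Y$ leaves at most $\Gamma m+m$ feasible runs. Observation 2(a) finishes the proof. ∎

## 4. Next-fit with bounded relative deviations

The instances of Lemma 2.2 contain items whose deviations are enormous compared with their nominal sizes. This section shows that such items are necessary.

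For a real number $c$, define
$$g_i(c)=\begin{cases}p_i&\text{if }\bar a_i>c\,p_i,\\ \bar a_i/c&\text{otherwise,}\end{cases}$$
with $0/0=0$. The function $g_i$ is nonincreasing and at most $p_i$. For $c>0$ it equals $\min\{p_i,\bar a_i/c\}$, the smaller of the shares of a bin that item $i$ takes under the two conditions of Observation 1.

**Lemma 4.1.** *For every $U$, $\ \sum_i g_i(c_U(i))\le\mathsf{OPT}_U$.*

*Proof.* We show that each feasible bin $b$ contributes at most 1. For $U^\Omega$ this follows from Observation 1. For $U^\Gamma$ it is clear when $|b|\le\Gamma$, since then $p(b)\le1$.

Otherwise, let θ be the Γ-th largest deviation in $b$ and put $c=1-\Gamma\theta$. In the threshold form of [2], feasibility reads
$$\sum_{i\in b}\big(\bar a_i+(\hat a_i-\theta)^+\big)\le c .$$
Write $g_i$ for $g_i(c_\Gamma(i))$. If $c=0$, every item of $b$ has $\bar a_i=0$ and $c_\Gamma(i)\ge0$, so $g_i=0$. If $c>0$, it suffices to check that $c\,g_i\le\bar a_i+(\hat a_i-\theta)^+$.

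- If $\hat a_i\le\theta$, then $c_\Gamma(i)\ge c$, so $c\,g_i\le\bar a_i$.
- If $\hat a_i>\theta$ and $p_i\ge1/\Gamma$, then $c\,g_i\le c\,p_i\le p_i-\theta$.
- If $\hat a_i>\theta$ and $p_i<1/\Gamma$, then $c_\Gamma(i)>\Gamma\bar a_i$, so $g_i\le\bar a_i/c_\Gamma(i)<1/\Gamma$. As $c=c_\Gamma(i)+\Gamma(\hat a_i-\theta)$, we get $c\,g_i\le\bar a_i+\hat a_i-\theta$. ∎

**Theorem 4.2.** *Let $0<\varepsilon\le1$ and $\gamma=1+\varepsilon/2$. Suppose that $0<p_i\le R\bar a_i$ for all $i$, and put $J=\lfloor\log_\gamma R\rfloor$. Let π sort the items by their class $\lfloor\log_\gamma(p_i/\bar a_i)\rfloor$, and within each class by nonincreasing deviation. Then, for every $U$,*
$$\mathsf{NF}_U(\pi)\le(2+\varepsilon)\,\mathsf{OPT}_U+\tfrac12(J+1)(J+2).$$

*Proof.* The items of class $j$ satisfy $p_i/\gamma<\gamma^j\bar a_i\le p_i$. Along the class, $c_U(i)$ is nondecreasing and at most 1. Cut the class into at most $j+1$ runs as follows.

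- The items with $c_U(i)\le\gamma^{-j}$ form one run, with weights $s_i=p_i$. Here $s_i\le\gamma g_i(\gamma^{-j})$.
- For each $l\in[j]$, the items with $\gamma^{-l}<c_U(i)\le\gamma^{1-l}$ form one run, with weights $s_i=\gamma^l\bar a_i\le p_i$. Here $s_i=\gamma g_i(\gamma^{1-l})$.

In both cases $s_i\le\gamma g_i(c_U(i))$, and Observation 1 shows that a subset of a run of weight at most 1 is feasible. By Lemma 4.1 the total weight is at most $\gamma\,\mathsf{OPT}_U$. There are at most $\sum_{j=0}^J(j+1)$ runs, so Observation 2 gives the bound. ∎

## 5. A constant-factor order for all budgets

The construction rests on three ideas. First, budgets whose optima lie between the same two powers of 2 can share one skeleton. Second, the trash of a skeleton can be packed by peak size under any budget, so it stays affordable when the optimum grows. Third, an item that is trash for one skeleton may belong to a group of a cheaper one. We therefore move it only as far as the nearest preceding group boundary of the cheaper skeletons, which keeps it within its group.

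### 5.1. A dynamic program for skeletons

Let $z_i=\lfloor np_i\rfloor$. Call a skeleton *$m$-light* if it has at most $m$ groups and $z(T)\le nm$. An $m$-light skeleton has $p(T)\le m+1$. By Lemma 3.2, an $m$-light Γ-skeleton exists whenever $\mathsf{OPT}_\Gamma\le m$.

**Lemma 5.1.** *Given Γ and $m$, one can find an $m$-light Γ-skeleton, or decide that there is none, with $O(n^2m^2)$ arithmetic operations.*

*Proof.* The *residual* of a skeleton with $h\ge1$ groups is $c_\Gamma(\min G_h)-\bar a(G_h)$. If $h=0$, let the residual be $-1$. For $i\le n$, $h\le m$ and $t\le nm$, let $D(i,h,t)$ be the largest residual of a skeleton of $[i]$ with $h$ groups and $z(T)=t$, or $-\infty$ if there is none.

For $i=0$, the only finite value is $D(0,0,0)=-1$. For $i\ge1$, item $i$ enters the trash, joins the last group, or starts a new group. Hence $D(i,h,t)$ is the largest of

- $D(i-1,h,t-z_i)$;
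- $D(i-1,h,t)-\bar a_i$, provided this is nonnegative;
- $c_\Gamma(i)-\bar a_i$, provided this is nonnegative and $D(i-1,h-1,t)>-\infty$.

Entries with a negative argument are $-\infty$. A light skeleton exists exactly when some $D(n,h,t)$ is finite, and it is recovered by backtracking. ∎

### 5.2. Constructing the order

Let $V(c)=\sum_i g_i(c)$. This function is continuous and nonincreasing on $[0,1]$, and Lemma 4.1 gives $V(1-\Omega)\le\mathsf{OPT}_\Omega$. Put $K=\lceil\log_2n\rceil$.

> **Algorithm 1:** Universal-Order$(\bar a,\hat a)$
>
> **initialization:** $S_{-1}=\{1\}$ and $F_{-1}=\emptyset$.
>
> **for** $k=0,\dots,K$ **do**
>
> 1. Find the largest $\Gamma_k\in[n]$ admitting a $2^k$-light $\Gamma_k$-skeleton, and such a skeleton $(T_k,G_1,\dots,G_h)$. Set $S_k=S_{k-1}\cup\{\min G_j:2\le j\le h\}$. If there is none, set $\Gamma_k=0$, $T_k=\emptyset$ and $S_k=S_{k-1}$.
> 2. Find the least $\kappa_k\in[0,1]$ with $V(\kappa_k)\le2^k$, and set $E_k=\{i:\bar a_i>\kappa_kp_i\}$. If there is none, set $E_k=\emptyset$.
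> 3. Set $F_k=E_k\cup T_0\cup\dots\cup T_k$.
>
> Give item $i$ the *level* $\lambda(i)=\min\{k:i\in F_k\}$, or $K+1$ if $i\notin F_K$, and the *anchor* $\alpha(i)=\max\{s\in S_{\lambda(i)-1}:s\le i\}$.
>
> **return** the order π that sorts the items lexicographically by $(\alpha(i),\lambda(i),i)$.

The existence of a light skeleton is monotone in Γ, so Step 1 can use binary search. Over all $k$ it takes $\sum_kO(n^24^k\log n)=O(n^4\log n)$ operations. Between successive breakpoints $\bar a_i/p_i$, the function $V$ is affine in $1/c$, so each execution of Step 2 takes $O(n\log n)$ operations.

The thresholds $\kappa_k$ are nonincreasing where defined. Hence the sets $E_k$, and therefore the sets $F_k$, increase with $k$. Summing the bounds for light skeletons gives
$$|S_k|\le2^{k+1}-k-1,\qquad p(T_0\cup\dots\cup T_k)\le2^{k+1}+k. \tag{5.1}$$
The first bound also holds for $k=-1$. Moreover $p(E_k)\le2^k$, because each item of $E_k$ contributes $p_i$ to $V(\kappa_k)$.

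Cut $[n]$ into intervals starting at the elements of $S_k$, and call these intervals *$k$-cells*. If $\Gamma_k\ge1$ and $Q$ is a $k$-cell, then $Q\setminus T_k$ lies within one group of the skeleton found at step $k$. Thus
$$Q\setminus F_k\ \text{ is feasible for every }\Gamma\le\Gamma_k. \tag{5.2}$$
The next lemma shows that π keeps these sets together for all $k$ simultaneously.

**Lemma 5.2.** *Let $0\le k\le K$. For each $k$-cell $Q$, the set $Q\setminus F_k$ is a run of π (possibly empty). Each of $F_k$ and $[n]\setminus F_k$ is a union of at most $|S_{k-1}|$ runs.*

*Proof.* The items whose anchors lie in a given $k$-cell $Q$ form a run, and these runs follow the order of the cells.

If $i\notin F_k$, then $S_{\lambda(i)-1}\supseteq S_k$, so $\alpha(i)$ lies in the same $k$-cell as $i$. The items outside $F_k$ that are anchored in $Q$ are therefore exactly those of $Q\setminus F_k$.

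If $i\in F_k$, then $\alpha(i)\in S_{k-1}\subseteq S_k$. If this anchor lies in $Q$, it must equal $\min Q$. Since also $\lambda(i)\le k$, item $i$ precedes all of $Q\setminus F_k$.

The run of $Q$ thus consists of some items of $F_k$ followed by $Q\setminus F_k$, and the first part is empty unless $\min Q\in S_{k-1}$. Each $(k-1)$-cell consequently contributes at most one run inside $F_k$, followed by at most one run outside it. ∎

### 5.3. Analysis

*Proof of Theorem 1.2.* Fix $U$ and let $k=\lceil\log_2\mathsf{OPT}_U\rceil$. Then $k\le K$ and $2^k<2\,\mathsf{OPT}_U$.

Suppose that $U=U^\Gamma$. Budgets above $n$ are equivalent to $n$, so assume $\Gamma\le n$. Lemma 3.2 gives $\Gamma\le\Gamma_k$. By (5.2) and Lemma 5.2, the items outside $F_k$ form at most $|S_k|$ feasible runs. To the runs of $F_k$ we apply Observation 2(b) with weights $p_i$. By (5.1),
$$\begin{aligned}
\mathsf{NF}_\Gamma(\pi)&\le|S_k|+|S_{k-1}|+2p(F_k)\\
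&\le(2^{k+1}-k-1)+(2^k-k)+2(2^{k+1}+k)+2p(E_k)\\
&<7\cdot2^k+2p(E_k).
\end{aligned}$$
This is at most $9\cdot2^k<18\,\mathsf{OPT}_\Gamma$. If Step 2 is replaced by $E_k=\emptyset$, the same argument gives $14\,\mathsf{OPT}_\Gamma$.

Suppose now that $U=U^\Omega$. Since $V(1-\Omega)\le2^k$, the threshold $\kappa_k$ exists and is at most $1-\Omega$. Give weight $p_i$ to the items of $F_k$ and weight $g_i(\kappa_k)$ to the others. An item outside $F_k$ is outside $E_k$, so $\bar a_i=\kappa_k\,g_i(\kappa_k)$. A set of such items of weight at most 1 therefore has nominal size at most $1-\Omega$, and is feasible.

The total weight is at most $V(\kappa_k)+p(T_0\cup\dots\cup T_k)\le3\cdot2^k+k$. Applying Observation 2 to the at most $2|S_{k-1}|$ runs of Lemma 5.2 gives
$$\mathsf{NF}_\Omega(\pi)\le2(3\cdot2^k+k)+2(2^k-k)=8\cdot2^k<16\,\mathsf{OPT}_\Omega. \qquad ∎$$

The cuts made by next-fit may shift when Γ changes. They can instead be made permanent.

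**Corollary 5.3.** *For items with peak sizes at most 1, one can compute in polynomial time packings $P_1,\dots,P_n$ such that $P_\Gamma$ is feasible for $U^\Gamma$, has at most $16\,\mathsf{OPT}_\Gamma$ bins, and for $\Gamma\ge2$ is obtained from $P_{\Gamma-1}$ only by splitting bins.*

*Proof.* Run Algorithm 1 with all $E_k=\emptyset$. For each $j$ and each $(j-1)$-cell $Q$, let $Z=Q\cap(F_j\setminus F_{j-1})$. Fix a packing of $Z$ into at most $2p(Z)+1$ bins, each of total peak size at most 1. Let $P^{(k)}$ consist of these bins for all $j\le k$, together with the nonempty sets $Q\setminus F_k$ for the $k$-cells $Q$.

By (5.2), $P^{(k)}$ is feasible for all $\Gamma\le\Gamma_k$. Each bin of $P^{(k+1)}$ is a bin of $P^{(k)}$ or lies in $Q\setminus F_k$ for some $k$-cell $Q$. Hence $P^{(k+1)}$ refines $P^{(k)}$. By (5.1),
$$|P^{(k)}|\le|S_k|+\sum_{j=0}^k|S_{j-1}|+2p(F_k)\le2(2^{k+1}-k-1)+2(2^{k+1}+k)<8\cdot2^k .$$
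Take $P_\Gamma=P^{(k)}$ for the least $k$ with $\Gamma\le\Gamma_k$. This $k$ is nondecreasing in Γ and at most $\lceil\log_2\mathsf{OPT}_\Gamma\rceil$. ∎

Some loss in serving both models is unavoidable, even with unlimited running time.

**Proposition 5.4.** *There is an instance on which every order gives next-fit a ratio of at least $3/2$, either for $\Gamma=1$ or for $\Omega=1/2$.*

*Proof.* Take two items with $(\bar a,\hat a)=(0.15,0.7)$ and two with $(\bar a,\hat a)=(0.3,0.3)$. Both optima equal 2. For $\Gamma=1$, the only packing in two bins pairs equal items. For $\Omega=1/2$, every packing in two bins pairs unequal items. The first two items of an order cannot be both equal and unequal. ∎

## 6. Conclusion

The items of a robust bin packing instance can be ordered once, without knowing the budget or which of the two models will be used, at the cost of a constant factor. The order has to be adapted to the instance. With a fixed sorting key and a greedy packing rule, the best ratio for ΓRBP lies between Γ and $\Gamma+1$, even when the key may use Γ.

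We have not determined the best constant for a universal order, which lies between $3/2$ and 18. Our proof uses the fact that the sets within each model are nested. It would be interesting to know whether a constant remains possible for families with two parameters, for example when the bin capacity is also unknown, or when a bound Γ and a bound Ω are imposed together.
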